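# Uniform Support Recovery from Gaussian Linear Measurements: Superexponential Lower Bounds and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ vectors in $\mathbb R^d$ with a common support of size $k$, each observed through its own $m\times d$ Gaussian matrix. The nonzero magnitudes lie in $[x_{\min},x_{\max}]$, with a fixed ratio $\kappa=x_{\max}/x_{\min}>1$. Ramesh, Murthy and Tyagi showed that, for $2\log 3d\le m<k$, $O((k/m)^2\log d)$ noiseless samples suffice for worst-case inputs fixed before the matrices are drawn. We show that this cannot be strengthened to a guarantee for all inputs at once. For $k\to\infty$, $d\ge2k$ and $m\le(1-\varepsilon)k$, such a guarantee requires $k^{\Omega(k)}\log d$ samples.

In the noiseless setting, we find the exact exponent, $k^{k-m/2+o(k)}\log d$, when $m/k$ stays below an explicit constant $\alpha_-(\kappa)>0$. We also show that $O(\log(d/k))$ samples suffice when $m/k$ stays above an explicit constant $\alpha_+(\kappa)<2$. The jump from superexponential to logarithmic sample complexity occurs at $m/k=1$ if $\kappa\le9/8$, and at $m/k=2-(4+o(1))/(\kappa\sqrt{\pi\log\kappa})$ for large $\kappa$.

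## 1 Introduction

In the single sample version of support recovery, one observes $\Phi x\in\mathbb R^m$, possibly in noise, and must locate the $k$ nonzero entries of $x\in\mathbb R^d$. When $\Phi$ is random, guarantees come in two forms. A *nonuniform* guarantee holds with high probability for each fixed input, as in [3]. A *uniform* guarantee says that, with high probability, the matrix that was drawn works for every input. The latter is needed if the input can depend on the matrix. For one noiseless sample the difference is small: $k+1$ Gaussian measurements give a nonuniform guarantee, and $2k$ give a uniform one by the spark condition [4].

In the multiple sample version, $x_1,\dots,x_n$ share a support and are measured by independent matrices $\Phi_1,\dots,\Phi_n$. The regime $m>k$ is studied in [5]. Recovery remains possible for $m<k$, and [2] showed that the sample complexity for subgaussian inputs is of order $(k/m)^2\log d$ when $(\log k)^2\le m<k/2$. Ramesh, Murthy and Tyagi [1] extended the upper bound to worst-case inputs with nonzero magnitudes in $[x_{\min},x_{\max}]$. They describe a transition at $k/m=1$, from linear to quadratic dependence on $k/m$. Their guarantee is nonuniform.

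Whether it can be made uniform depends on the two-sided bound on the magnitudes. Without such a bound, no number of Gaussian samples suffices for $m<2k$, since any $2k$ columns almost surely have a kernel vector with no zero entry. If $x_{\min}=x_{\max}$, there are finitely many inputs, and one noiseless measurement identifies them all. The worst-case conditions for joint sparsity in [6], [7] do not use magnitude bounds. The closest work we know concerns a single sample. Bansal et al. [8] prove a lower bound of order $\kappa k^{3/2}$, up to logarithms, for uniform support recovery from one-bit Gaussian measurements. Chen et al. [9] separate oblivious and adaptive models of noisy variable selection.

In this work, we study uniform recovery in the model of [1]. The table shows the noiseless sample complexity for fixed $\kappa>1$ and $\varepsilon>0$, with $k\to\infty$ and $d\ge 2k$.

| Measurements per sample | Samples for uniform recovery |
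|---|---|
| $m\le(1-\varepsilon)k$ | $k^{\Theta(k)}\log d$ |
| $m\le(\alpha_-(\kappa)-\varepsilon)k$ | $k^{k-m/2+o(k)}\log d$ |
| $m\ge(\alpha_+(\kappa)+\varepsilon)k$ | $O(\log(d/k))$ |

Thus uniformity has a superexponential cost in the measurement-constrained regime. For large $\kappa$, this cost persists almost up to $m=2k$.

The main step shows that a random $D$-dimensional subspace of $\mathbb R^N$, with $D/N$ above an explicit threshold, fails to contain a vector of dynamic range at most $\kappa$ with probability only $N^{-D/2+o(N)}$. We begin with a second moment calculation like that for symmetric perceptrons [10], and amplify it using Szarek's volume ratio argument [11]. The idea that many nearly orthogonal solutions improve concentration is familiar from spin glasses [12].

Our lower bounds hold at every noise level. Our upper bounds are noiseless and use exhaustive search. For intermediate $\kappa$ we do not locate the transition exactly. There we prove that it is sharp, with an exponential lower bound on the hard side.

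*Notation.* We write $P_E$ for the orthogonal projection onto $E$, $\operatorname{dist}_p$ for $\ell_p$ distance, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless marked, and $h$ is the binary entropy. Constants may depend on parameters declared fixed, but never on $m,k,d$.

*Organization.* Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open. The lemmas are proved in the appendices.

## 2 Problem formulation and main results

We observe $Y_i=\Phi_ix_i$ and $\Phi_i$ for $i\in[n]$. Throughout, $m\ge1$ and $d\ge2k$. We use the assumptions of [1], scaled so that $x_{\min}=1$.

**Assumption 1.** The entries of $\Phi_1,\dots,\Phi_n\in\mathbb R^{m\times d}$ are i.i.d. $\mathcal N(0,1/m)$.

**Assumption 2.** For some $\mathcal S\subset[d]$ of size $k$, every $x_i$ belongs to
$$\mathcal X(\mathcal S)=\{x:\operatorname{supp}(x)=\mathcal S,\ 1\le|x_u|\le\kappa\text{ for all }u\in\mathcal S\}.$$

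**Definition 1.** The *uniform sample complexity* $n_{\rm u}$ is the least $n$ for which some estimator, with probability at least $2/3$ over the matrices, returns $\mathcal S$ for every $\mathcal S$ and all $x_1,\dots,x_n\in\mathcal X(\mathcal S)$.

Two constants enter our bounds. Let $g,g'$ be standard normal variables with correlation $q$. For $0<a<b$, put $p_q=\Pr(|g|,|g'|\in[a,b])$ and
$$\gamma(a,b)=\sup_{0<q<1}\frac{\log(p_q/p_0)}{-\frac12\log(1-q^2)},\qquad \gamma_\kappa=\inf_{a<b<\kappa a}\gamma(a,b).$$
Next, put $\rho_\kappa=\sup_{a>0}\Pr(a\le|g|\le\kappa a)<1$ and
$$F_\kappa(\beta)=h(\beta)+\beta\log4+(1-\beta)\log\rho_\kappa .$$
This function is continuous and strictly increasing on $[0,1/2]$, and is negative at $0$. Let $\beta_\kappa=\sup\{\beta\in[0,1/2]:F_\kappa(\beta)<0\}>0$. Define
$$\alpha_-(\kappa)=2(1-\gamma_\kappa),\qquad \alpha_+(\kappa)=2(1-\beta_\kappa).$$

**Theorem 1.** *Fix $\kappa>1$ and $\varepsilon>0$. The following hold as $k\to\infty$, uniformly in $m$ and $d\ge2k$.*

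*(i) If $m\le(1-\varepsilon)k$, then*
$$k^{(k-m)/2-o(k)}\log d\ \le\ n_{\rm u}\ \le\ k^{(2k-m)/2+o(k)}\log d.$$

*(ii) If $m\le(\alpha_-(\kappa)-\varepsilon)k$, then $n_{\rm u}=k^{(2k-m)/2+o(k)}\log d$.*

*(iii) If $\varepsilon k\le m\le k$ and $\kappa-1$ is sufficiently small in terms of $\varepsilon$, then $n_{\rm u}\le k^{(k-m)/2+\varepsilon k}\log d$.*

*(iv) If $m\ge(\alpha_+(\kappa)+\varepsilon)k$, then $n_{\rm u}=O(\log(d/k))$.*

*The constants satisfy $0<\alpha_-(\kappa)\le\alpha_+(\kappa)<2$. Moreover, $\alpha_+(\kappa)=1$ for $\kappa\le9/8$, and*
$$\alpha_\pm(\kappa)=2-\frac{4+o(1)}{\kappa\sqrt{\pi\log\kappa}}\qquad\text{as }\kappa\to\infty.$$

Parts (ii) and (iii) show that neither exponent in (i) can be improved by a positive multiple of $k$ for all $\kappa$. In the regime $m\ll k$ emphasized in [1], the exponent does not depend on $\kappa$.

**Corollary 2.** *Fix $\kappa>1$ and $\varepsilon>0$, and let $m=o(k)$. Then $n_{\rm u}=k^{(1+o(1))k}\log d$. Moreover, there are two fixed supports, each with a rule choosing $x_i$ as a function of $\Phi_i$ alone, with the following property. If $n\le k^{(1-\varepsilon)k}$, every estimator has error probability at least $1/2-o(1)$ under one of them, with or without independent additive noise.*

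For $m\ge(1+\varepsilon)k$, the transition is sharp in the dynamic range, including between $\alpha_-$ and $\alpha_+$.

**Theorem 3.** *There are numbers $\kappa_c(m,k)\in[1,\infty]$, independent of $d$, with the following property. Fix $\kappa>1$ and $\varepsilon>0$, and let $k$ be large and $m\ge(1+\varepsilon)k$. If $\kappa\le\kappa_c(m,k)-\varepsilon$, then $n_{\rm u}=O(\log(d/k))$. If $\kappa\ge\kappa_c(m,k)+\varepsilon$, then $n_{\rm u}\ge e^{\Omega(k)}\log d$.*

## 3 Analysis of uniform recovery

### 3.1 A separation condition for uniform recovery

Say that $\Phi$ *separates* $\mathcal S\ne\mathcal S'$ if $\Phi\mathcal X(\mathcal S)$ and $\Phi\mathcal X(\mathcal S')$ are disjoint. If every pair is separated by some $\Phi_i$, then only the true support is consistent with the data. If some pair is separated by no $\Phi_i$, we can choose inputs on both supports that give identical measurements. These measurements remain identically distributed after noise is added, so our lower bounds also apply with noise.

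Fix a pair with $|\mathcal S\setminus\mathcal S'|=\ell$, and restrict all vectors to $\mathcal S\cup\mathcal S'$. Put
$$N=k+\ell,\qquad D=N-m,\qquad K_\ell=\mathcal X(\mathcal S)-\mathcal X(\mathcal S')\subset\mathbb R^N.$$
The pair is separated exactly when $E=\ker\Phi_{\mathcal S\cup\mathcal S'}$ misses $K_\ell$. Define
$$s_\ell=\Pr(E\cap K_\ell=\emptyset),\qquad s=\min_{1\le\ell\le k}s_\ell.$$
If $D\le0$, then $s_\ell=1$. Otherwise $E$ is a uniformly random $D$-dimensional subspace of $\mathbb R^N$. This is also the meaning of $E$ in the lemmas below.

**Lemma 4.** *With $\lambda=-\log(1-s)$,*
$$\frac{\log(d/k)}{2\lambda}\le n_{\rm u}\le1+\frac{7k\log(d/k)}{\lambda}.$$

We have $\lambda\ge s$ always, and $\lambda\le2s$ when $s\le1/2$. Also, $\log d\le\log_2(2k)\log(d/k)$. For $k\ge2$, it follows that
$$n_{\rm u}\le\frac{8k\log d}{s},\qquad\text{and}\qquad n_{\rm u}\ge\frac{\log d}{4s\log_2(2k)}\ \text{ if }s\le\tfrac12.\tag{1}$$
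Lemma 4 also gives $n_{\rm u}=O(\log(d/k))$ whenever $1-s\le e^{-\Omega(k)}$. It remains to estimate $s$.

### 3.2 Separation for the Gaussian ensemble: few measurements

A matrix separates a pair if its kernel is almost orthogonal to one coordinate of the symmetric difference. This gives the first part of the next lemma.

**Lemma 5.** *If $D\ge1$, then $s_\ell\ge(2\kappa\sqrt k)^{-D}/(2D)$. If also $m,\ell\ge\varepsilon k$ and $\kappa-1$ is sufficiently small in terms of $\varepsilon$, then $s_\ell\ge1/2$.*

Since $D\le2k-m$, the first assertion and (1) prove the upper bounds in Theorem 1(i) and (ii). Using the first assertion for $\ell\le\varepsilon k$ and the second for $\ell>\varepsilon k$ proves (iii).

For the lower bounds, call $E$ *$t$-spread* if $\|y\|_1\ge t\sqrt N\|y\|_2$ for all $y\in E^\perp$. By Lemma A.1,
$$\Pr(E\text{ is not }t\text{-spread})\le8^Nt^D.\tag{2}$$
Duality gives
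$$\operatorname{dist}_\infty(z,E)=\max\{\langle y,z\rangle:y\in E^\perp,\ \|y\|_1\le1\}.\tag{3}$$
Hence a $t$-spread subspace satisfies
$$\operatorname{dist}_\infty(z,E)\le\frac{\operatorname{dist}_2(z,E)}{t\sqrt N}.\tag{4}$$

Take $\ell=1$, with symmetric difference $\{u,u'\}$. The set $K_1$ contains the $\ell_\infty$ ball of radius $(\kappa-1)/2$ centered at $\frac{\kappa+1}2(e_u+e_{u'})$. By (4), every $t$-spread subspace meets this ball when $t\sqrt N=\sqrt2(\kappa+1)/(\kappa-1)$. For $m\le k$, (2) therefore gives
$$s_1\le8^{k+1}\left(\frac{\sqrt2(\kappa+1)}{(\kappa-1)\sqrt{k+1}}\right)^{k+1-m}.$$
Together with (1), this completes the proof of (i).

To obtain the exact exponent in (ii), we use disjoint supports. Now every point of $K_k$ has norm of order $\sqrt N$, and we must choose its signs according to $E$. We first show that a constant fraction of subspaces contain many suitable vectors.

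Given a compact set $K\subset\mathbb R^N$ and a constant $C_0$, call $E$ *rich* if there is a random vector $z$ with values in $E\cap K$ such that
$$\mathbb E\langle y,z\rangle^2\le C_0\sqrt N\,\|y\|_2^2\qquad\text{for all }y\in\mathbb R^N.\tag{5}$$

**Lemma 6.** *Fix $0<a<b$ and $\xi>0$, and let $K=\{z:a\le|z_j|\le b\text{ for all }j\}$. There are $C_0,c_0>0$ such that $\Pr(E\text{ is rich})\ge c_0$ whenever $N$ is large and $(\gamma(a,b)+\xi)N\le D<N$.*

The following lemma is our main technical step. It turns a constant success probability into a superexponentially small failure probability.

**Lemma 7.** *Fix $R,\eta,\delta,C_0,c_0>0$. Let $K\subset[-R,R]^N$ be compact and invariant under sign changes of coordinates, and let $\delta N\le D<N$. If $\Pr(E\text{ is rich})\ge c_0$, then for large $N$,*
$$\Pr(\operatorname{dist}_\infty(E,K)>\eta)\le N^{-D/2}e^{4N\log\log N}.$$

Under the hypothesis of (ii), take $\ell=k$, so that $D/N\ge\gamma_\kappa+\varepsilon/2$. Choose $a<b<\kappa a$ with $\gamma(a,b)\le\gamma_\kappa+\varepsilon/4$. Then choose $0<\eta<a$ with $b+\eta\le\kappa(a-\eta)$.

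If $z\in E$ is within $\ell_\infty$ distance $\eta$ of the set $K$ in Lemma 6, then $z/(a-\eta)\in E\cap K_k$. Lemmas 6 and 7 thus give
$$s_k\le k^{-(2k-m)/2}e^{O(k\log\log k)}.\tag{6}$$
By (1), this completes the proof of (ii).

### 3.3 Separation for the Gaussian ensemble: many measurements

The logarithmic bound comes from counting vertices of polytopes.

**Lemma 8.** *If $1\le D\le2\ell$, then $1-s_\ell\le\exp\big(2\ell F_\kappa(D/2\ell)\big)$.*

Assume the hypothesis of (iv). Since $\alpha_+\ge1$, every $\ell$ with $D\ge1$ satisfies $\ell>m-k\ge\varepsilon k$. Moreover,
$$\frac D{2\ell}=\frac12-\frac{m-k}{2\ell}\le1-\frac m{2k}\le\beta_\kappa-\frac\varepsilon2.$$
Lemma 8 gives $1-s\le e^{-\Omega(k)}$, which proves (iv).

It remains to evaluate the constants. Put $\delta_\kappa=2/(\kappa\sqrt{\pi\log\kappa})$.

**Lemma 9.** *We have $\gamma_\kappa<1$ for all $\kappa>1$, and $\beta_\kappa=1/2$ for $1<\kappa\le9/8$. As $\kappa\to\infty$,*
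$$\gamma_\kappa\le(1+o(1))\delta_\kappa,\qquad\beta_\kappa\ge(1-o(1))\delta_\kappa.$$

The conclusions of (ii) and (iv) cannot hold together. Hence $\alpha_-\le\alpha_+$, that is, $\beta_\kappa\le\gamma_\kappa$. Lemma 9 now completes the proof of Theorem 1.

The first claim of Corollary 2 follows from (ii) and $\alpha_->0$. For the second, fix disjoint supports. When $\Phi_i$ does not separate them, choose the lexicographically least admissible pair $(x_i,x_i')$ with $\Phi_ix_i=\Phi_ix_i'$. Otherwise choose any fixed admissible pair. The two data distributions have total variation distance at most $ns_k$, which is $o(1)$ by (6). The two error probabilities therefore sum to at least $1-o(1)$.

### 3.4 Sharpness of the transition

We use a concentration estimate in the spirit of the zero-one laws for random feasibility problems in [13].

**Lemma 10.** *Fix $R,\eta,\delta>0$. For compact $K\subset[-R,R]^N$, $\delta N\le D<N$ and large $N$,*
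$$\Pr(E\cap K\ne\emptyset)\,\Pr(\operatorname{dist}_\infty(E,K)>\eta)\le e^{-\Omega(N)}.$$

We now display the dependence of $K_\ell$, $s_\ell$ and $s$ on $\kappa$. Let $m\ge(1+\varepsilon)k$ and fix $1<\kappa_1<\kappa_2$. We claim that, uniformly in $\ell$,
$$(1-s_\ell(\kappa_1))\,s_\ell(\kappa_2)\le e^{-\Omega(k)}.\tag{7}$$

This is trivial if $D\le0$, so assume $D\ge1$ and hence $\ell\ge\varepsilon k$. If $D\le\beta_{\kappa_1}\ell$, the claim follows from Lemma 8. Otherwise $D\ge\beta_{\kappa_1}\varepsilon N/2$. Choose $\eta>0$ with $(\kappa_1+\eta)/(1-\eta)=\kappa_2$. Absorbing a perturbation into the two inputs shows that
$$K_\ell(\kappa_1)+[-\eta,\eta]^N\subset(1-\eta)K_\ell(\kappa_2).$$
Lemma 10, applied to $K_\ell(\kappa_1)$, now gives (7).

The function $s(\kappa)$ is nonincreasing. Define $\kappa_c=\inf\{\kappa\ge1:s(\kappa)\le1/2\}$.

- If $\kappa\le\kappa_c-\varepsilon$, apply (7) with $(\kappa_1,\kappa_2)=(\kappa,\kappa+\varepsilon/2)$. Every $s_\ell(\kappa_2)$ exceeds $1/2$, so $1-s(\kappa)\le e^{-\Omega(k)}$.
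- If $\kappa\ge\kappa_c+\varepsilon$, apply it with $(\kappa_1,\kappa_2)=(\kappa-\varepsilon/2,\kappa)$. Some $s_\ell(\kappa_1)$ is at most $1/2$, so $s(\kappa)\le e^{-\Omega(k)}$.

Lemma 4 and (1) complete the proof of Theorem 3.

## 4 Discussion

The worst-case guarantee of [1] depends essentially on the inputs being fixed before the matrices are drawn. For any fixed $\kappa>1$ and $m\le(1-\varepsilon)k$, requiring uniformity raises the noiseless sample complexity to $k^{\Theta(k)}\log d$.

We have not determined the exact threshold for intermediate $\kappa$, or whether the lower bound in Theorem 3 can always be raised to $k^{\Omega(k)}\log d$. It would also be useful to find an efficient, noise-tolerant estimator for the regime of Theorem 1(iv).

## Appendix A

We record two standard facts about a uniformly random $D$-dimensional subspace $E\subset\mathbb R^N$, where $1\le D<N$.

**Lemma A.1.** *For $t>0$, $\Pr(E\text{ is not }t\text{-spread})\le8^Nt^D$.*

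*Proof.* This is the argument of [11]. We may assume $t\le1$. Let $\nu(y)=\|y\|_1/\sqrt N\le\|y\|_2$, and let $I(E)$ be the average of $\nu^{-N}$ over the unit sphere of $E^\perp$. Polar coordinates and Stirling's formula give
$$\mathbb E I(E)=\frac{\operatorname{vol}\{\nu\le1\}}{\operatorname{vol}\{\|y\|_2\le1\}}=\frac{(2\sqrt N)^N\,\Gamma(N/2+1)}{N!\,\pi^{N/2}}\le(2e/\pi)^{N/2}.$$
Suppose $\nu(y_0)<t$ for a unit vector $y_0\in E^\perp$. Then $\nu\le2t$ on the cap of Euclidean radius $t$ around $y_0$. The sphere of $E^\perp$ has a $t$-net of size at most $(3/t)^{N-D}$, so this cap has measure at least $(t/3)^{N-D}$. Thus $I(E)\ge6^{-N}t^{-D}$. Markov's inequality finishes the proof, since $6\sqrt{2e/\pi}<8$. ∎

**Lemma A.2.** *There is an absolute constant $c_1>0$ with the following property for $N\ge3$. If $\mathcal A,\mathcal B$ are measurable sets of subspaces and $\|P_{E_0}-P_{E_1}\|_F\ge t$ for all $E_0\in\mathcal A$ and $E_1\in\mathcal B$, then*
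$$\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-c_1Nt^2}.$$

*Proof.* A function $f$ on $SO(N)$ that is $L$-Lipschitz in Frobenius norm satisfies
$$\Pr(f\ge\mathbb Ef+u)\le e^{-(N-2)u^2/(24L^2)}$$
under Haar measure [14, Theorem 5.17]. Fix a subspace $E_*$. Let $f(U)$ be the minimum of $t$ and $\inf_{E_0\in\mathcal A}\|P_{UE_*}-P_{E_0}\|_F$. This function is $2$-Lipschitz. Apply the inequality to $-f$ with $u=\mathbb Ef$ and to $f$ with $u=t-\mathbb Ef$, and multiply. ∎

## Appendix B

**Proof of Lemma 4.** The probability that some pair is separated by none of the $n$ matrices is at most $(ed/k)^{2k}e^{-\lambda n}$. The upper bound follows from $2k\log(ed/k)+\log3\le7k\log(d/k)$.

For the lower bound, take $M=\lfloor d/2k\rfloor$ disjoint blocks of $2k$ coordinates. In each block, place a pair with separation probability $s$. The blocks are independent. If $e^{-\lambda n}\ge1/(2M)$, all $M$ pairs are separated with probability at most $(1-1/(2M))^M\le e^{-1/2}<2/3$. Hence $n_{\rm u}\ge\log(2M)/\lambda$, and $2M\ge\sqrt{d/k}$. ∎

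**Proof of Lemma 5.** Fix $u\in\mathcal S\triangle\mathcal S'$. Every $z\in K_\ell$ has $|z_u|\ge1$ and $\|z\|_2\le2\kappa\sqrt k$. So $E$ misses $K_\ell$ if $\|P_Ee_u\|_2<t:=1/(2\kappa\sqrt k)$.

The variable $\|P_Ee_u\|_2^2$ has law $\mathrm{Beta}(D/2,m/2)$, which is stochastically decreasing in $m$ for fixed $D$. At $m=1$ its density is at least $x^{D/2-1}/\pi$. Therefore $s_\ell\ge2t^D/(\pi D)\ge t^D/(2D)$.

For the second assertion, suppose $x-x'\in E\cap K_\ell$ and put $v=\operatorname{sign}(x)-\operatorname{sign}(x')$. There are at most $4^k$ possible vectors $v$. Each has $\|v\|_2^2\ge2\varepsilon k$, while $\|v-(x-x')\|_2\le2(\kappa-1)\sqrt k$. Hence
$$\|P_{E^\perp}v\|_2^2\le\tau\|v\|_2^2,\qquad \tau=2(\kappa-1)^2/\varepsilon.$$
For fixed $v$ and $\tau<m/N$, this event has probability at most $(eN\tau/m)^{m/2}$ [15, Lemma 2.2]. For sufficiently small $\kappa-1$, a union bound gives
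$$1-s_\ell\le4^k\big(4e(\kappa-1)^2/\varepsilon^2\big)^{\varepsilon k/2}\le1/2.\qquad∎$$

**Proof of Lemma 6.** Realize $E$ as the range of an $N\times D$ matrix $G$ with i.i.d. standard normal entries. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^D$. Let $\Theta$ be the set of unit vectors with $G\theta\in K$, and put
$$Z=\omega(\Theta),\qquad Q=\iint_{\Theta^2}\langle\theta,\theta'\rangle^2\,d\omega(\theta)\,d\omega(\theta').$$
Let $q$ be the inner product of two independent points drawn from $\omega$. Independence of the rows of $G$ gives
$$(\mathbb EZ)^2=p_0^N,\qquad\mathbb EZ^2=\mathbb E\,p_q^N,\qquad\mathbb EQ=\mathbb E[q^2p_q^N].$$

Write $\gamma=\gamma(a,b)$. We have $p_q=p_{-q}\le p_0(1-q^2)^{-\gamma/2}$ and $q^2\sim\mathrm{Beta}(\frac12,\frac{D-1}2)$. Thus, for $j=0,1$,
$$\mathbb E[q^{2j}p_q^N]\le p_0^N\,\frac{\mathrm B\big(j+\frac12,\frac{D-1-\gamma N}2\big)}{\mathrm B\big(\frac12,\frac{D-1}2\big)}\le C_1N^{-j}p_0^N.$$
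The last step uses $D-\gamma N\ge\xi N$ and $\mathrm B(x,y)\sim\Gamma(x)y^{-x}$ as $y\to\infty$.

By the Paley–Zygmund inequality, $Z^2\ge p_0^N/4$ with probability at least $1/(4C_1)$. By Markov's inequality, $Q\le8C_1^2p_0^N/N$ except with probability at most $1/(8C_1)$. Also, $\|G\|_{\rm op}\le3\sqrt N$ with probability $1-o(1)$. For large $N$, all three events hold with probability at least $c_0=1/(16C_1)$.

On this event, draw $\theta$ uniformly from $\Theta$ and let $\Sigma=\mathbb E_\theta[\theta\theta^\top]$. Then $\|\Sigma\|_F^2=Q/Z^2\le32C_1^2/N$. The vector $z=G\theta$ lies in $E\cap K$, and
$$\mathbb E_\theta\langle y,z\rangle^2\le\|\Sigma\|_F\|G^\top y\|_2^2\le9\sqrt{32}\,C_1\sqrt N\,\|y\|_2^2.$$
So $E$ is rich. ∎

**Proof of Lemma 7.** Put $L=\log N$ and $t_0=16^{-1/\delta}$.

*Step 1: a nearby rich subspace.* By (2), $E$ is $t_0$-spread except with probability at most $2^{-N}$. So the set $\mathcal A$ of rich, $t_0$-spread subspaces has probability at least $c_0/2$. Consider the following two properties of $E$:

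(a) $\|P_{E_0}-P_E\|_F\le L$ for some $E_0\in\mathcal A$;

(b) $E$ is $(L^3/\sqrt N)$-spread.

By Lemma A.2 and (2), the probability that either fails is at most
$$\frac2{c_0}e^{-c_1NL^2}+8^N(L^3/\sqrt N)^D\le N^{-D/2}e^{4N\log\log N}$$
for large $N$. We fix $E$ and $E_0$ satisfying (a) and (b), and show that $\operatorname{dist}_\infty(E,K)=O(1/L)$.

*Step 2: reduction to a few directions.* Let $\Delta=P_{E_0}-P_E$. Let $V$ be the span of its eigenvectors whose eigenvalues exceed $t_0/4$ in absolute value. Then $\dim V\le16L^2/t_0^2$.

Put $W=E^\perp\cap V^\perp$. For $y\in W$, we have $\|P_{E_0}y\|_2=\|\Delta y\|_2\le t_0\|y\|_2/4$. Since $E_0$ is $t_0$-spread,
$$\|y\|_1\ge\|y-P_{E_0}y\|_1-\sqrt N\|P_{E_0}y\|_2\ge\tfrac12t_0\sqrt N\|y\|_2.\tag{8}$$

Let $r=\dim(E^\perp/W)=O(L^2)$ and $T=\{y\in E^\perp:\|y\|_1\le1\}$. Choose $y_1,\dots,y_r\in T$ to maximize the absolute determinant of their images in $E^\perp/W$, as in Auerbach's lemma. By Cramer's rule, each $y\in T$ can be written as
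$$y=\sum_{i=1}^ra_iy_i+y',\qquad|a_i|\le1,\quad y'\in W.$$
In particular, $\|y'\|_1\le r+1$. From (3) and (8) we obtain, for every $z\in\mathbb R^N$,
$$\operatorname{dist}_\infty(z,E)\le\sum_{i=1}^r|\langle y_i,z\rangle|+\frac{2(r+1)}{t_0\sqrt N}\operatorname{dist}_2(z,E).\tag{9}$$

*Step 3: choosing the point.* Let $H$ be the set of coordinates at which some $y_i$ exceeds $N^{-3/4}$ in absolute value. Since $\|y_i\|_1\le1$,
$$|H|\le rN^{3/4},\qquad\|(y_i)_{H^c}\|_2^2\le N^{-3/4}.$$
By (b), we also have $\|y_i\|_2\le L^{-3}$.

Draw $z\in E_0\cap K$ as in (5). Multiply its coordinates in $H$ by independent uniform signs, obtaining $z'\in K$. Using the random signs on $H$ and (5) on $H^c$,
$$\mathbb E|\langle y_i,z'\rangle|\le RL^{-3}+\sqrt{C_0}\,N^{-1/8}.$$

Since $z\in E_0$, we have $\operatorname{dist}_2(z,E)=\|\Delta z\|_2$. Applying (5) to each row of $\Delta$ gives $\mathbb E\|\Delta z\|_2^2\le C_0\sqrt NL^2$. Together with $\|z'-z\|_2\le2R\sqrt{|H|}$, this yields
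$$\mathbb E\operatorname{dist}_2(z',E)\le\sqrt{C_0}\,N^{1/4}L+2R\sqrt r\,N^{3/8}.$$

Substituting into (9),
$$\mathbb E\operatorname{dist}_\infty(z',E)=O(L^{-1}+L^3N^{-1/8}).$$
For large $N$, some realization of $z'$ is therefore within $\eta$ of $E$. ∎

**Proof of Lemma 8.** Realize $E$ as the range of an $N\times D$ standard Gaussian matrix, and let $G$ consist of its $2\ell$ rows indexed by $\mathcal S\triangle\mathcal S'$. If $E$ meets $K_\ell$, then for some signs $\sigma_j$ the polyhedron
$$\{\theta\in\mathbb R^D:1\le\sigma_j(G\theta)_j\le\kappa\text{ for all }j\}$$
is nonempty. It is almost surely bounded, so it has a vertex. That vertex equals $G_J^{-1}v$ for a set $J$ of $D$ rows and some $v\in\{\pm1,\pm\kappa\}^D$.

Fix $(J,v)$ and condition on $G_J$. The other entries of $GG_J^{-1}v$ are independent centered Gaussians. Each has absolute value in $[1,\kappa]$ with probability at most $\rho_\kappa$. Hence
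$$1-s_\ell\le\binom{2\ell}D4^D\rho_\kappa^{2\ell-D}\le e^{2\ell F_\kappa(D/2\ell)}.\qquad∎$$

**Proof of Lemma 9.** Write $\Lambda(q)=-\frac12\log(1-q^2)$.

*The bound $\gamma_\kappa<1$.* Take $b=1$ and $a\in(1/\kappa,1)$. Let $X,X'$ be independent standard normals conditioned to have absolute value in $[a,1]$, and put $w=|XX'|\in[a^2,1]$. The bivariate normal density gives
$$e^{-\Lambda(q)}\frac{p_q}{p_0}=\mathbb E\exp\left(\frac{2qXX'-q^2(X^2+X'^2)}{2(1-q^2)}\right)\le\mathbb E f(w),$$
where $f(w)=\frac12(e^{qw/(1+q)}+e^{-qw/(1-q)})$. Here we averaged over the sign of $XX'$ and used $X^2+X'^2\ge2w$.

Put $u=q/(1+q)\in[q/2,1/2]$. Then
$$e^u\le1+u+\tfrac23u^2,\qquad e^{-q/(1-q)}\le1-q\le1-u-u^2.$$
Thus $f(1)\le1-q^2/24$. Since $f$ is convex and $f(0)=1$, we get $f(w)\le1-a^2q^2/24$, and so
$$\log(p_q/p_0)\le\Lambda(q)-a^2q^2/24.$$
The ratio defining $\gamma(a,1)$ is therefore bounded away from $1$ on every interval $(0,q_1]$ with $q_1<1$. As $q\to1$, it is at most $\log(1/p_0)/\Lambda(q)\to0$. Hence $\gamma(a,1)<1$.

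*The case $\kappa\le9/8$.* The density of $\log|g|$ is at most $\sqrt{2/(\pi e)}<1/2$. So $\rho_\kappa<\frac12\log\kappa<1/16$, and $F_\kappa(1/2)=\frac12\log(16\rho_\kappa)<0$.

*The lower bound on $\beta_\kappa$.* Fix $\xi\in(0,1)$ and consider any $a>0$. If $\kappa a\le\sqrt{2(1-\xi)\log\kappa}$, then $\Pr(|g|>\kappa a)\ge\kappa^{-1+\xi-o(1)}$. Otherwise,
$$\Pr(|g|<a)\ge(\sqrt{1-\xi}-o(1))\,\delta_\kappa\log\kappa.$$
As $\xi$ is arbitrary, $-\log\rho_\kappa\ge(1-o(1))\delta_\kappa\log\kappa$. For $\beta=(1-\xi)\delta_\kappa$, we have $h(\beta)+\beta\log4\sim\beta\log\kappa$. Thus $F_\kappa(\beta)<0$ for large $\kappa$.

*The upper bound on $\gamma_\kappa$.* Take $b=\sqrt{2\log(\kappa\log\kappa)}$ and $a=b/(\kappa-1)$, and let $A=\{t:|t|\notin[a,b]\}$. Then
$$\Pr(|g|>b)\le\frac1{\kappa\log\kappa},\qquad\Pr(g\in A)\sim\delta_\kappa\log\kappa,\qquad p_0\to1.$$
Put $v(q)=p_q-p_0=\operatorname{Cov}(\mathbf 1_A(g),\mathbf 1_A(g'))$, so that $\log(p_q/p_0)\le v(q)/p_0$. Since $A$ is symmetric, the Hermite expansion expresses $v$ as a power series in $q^2$ with nonnegative coefficients and no constant term. Hence $v(q)/q^2$ is nondecreasing on $(0,1)$.

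Define $q_0>0$ by $\sqrt{1-q_0^2}=(\log\kappa)^2/\kappa$. For $q\ge q_0$,
$$\frac{v(q)}{\Lambda(q)}\le\frac{\Pr(g\in A)}{\Lambda(q_0)}=(1+o(1))\delta_\kappa.$$
For $q\le q_0$, we use $\Lambda(q)\ge q^2/2$ and bound the bivariate density by its maximum:
$$\frac{v(q)}{\Lambda(q)}\le\frac{2v(q_0)}{q_0^2}\le\frac2{q_0^2}\left(\frac{(2a)^2}{2\pi\sqrt{1-q_0^2}}+\frac2{\kappa\log\kappa}\right)=O\left(\frac1{\kappa\log\kappa}\right).$$
The last expression is $o(\delta_\kappa)$, so $\gamma(a,b)\le(1+o(1))\delta_\kappa$. ∎

**Proof of Lemma 10.** Let $t_0=16^{-1/\delta}$. Let $\mathcal A$ consist of the subspaces that meet $K$, and let $\mathcal B$ consist of the $t_0$-spread subspaces at $\ell_\infty$ distance greater than $\eta$ from $K$. For $E_0\in\mathcal A$, $z\in E_0\cap K$ and $E_1\in\mathcal B$, (4) gives
$$\eta<\frac{\|(P_{E_0}-P_{E_1})z\|_2}{t_0\sqrt N}\le\frac R{t_0}\|P_{E_0}-P_{E_1}\|_F.$$
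By Lemma A.2 and (2), the product in the statement is at most $e^{-c_1N(\eta t_0/R)^2}+2^{-N}$. ∎
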